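\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\bits}{\{0,1\}}
\newcommand{\fh}{\widehat f}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathrm{pp}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{Spoofing Generalization Is Equivalent to One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner \emph{strongly spoofs} generalization if its model fits the training sample, is equally likely to be perfect or to have accuracy $1/2$, and no polynomial time tester who sees the sample and the model can tell which. Moitra, Mossel and Sandon showed that this is possible at every polynomial sample size, assuming indistinguishability obfuscation and unique signatures. Without assumptions, they fooled testers of a fixed polynomial running time, at a prescribed sample size, for infinitely many input lengths. We strengthen both theorems and determine which assumptions are needed:
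\begin{enumerate}
\item[(1)] strong spoofing at every polynomial sample size is possible if and only if one-way functions exist;
\item[(2)] at a prescribed sample size it is possible unconditionally, even against testers of unlimited running time;
\item[(3)] a learner that publishes all of its data can \emph{choose} which kind of model to release if and only if public-key encryption exists. If it withholds a single sample, one-way functions suffice.
\end{enumerate}
In each case the tester's advantage over guessing is negligible.
\end{abstract}

\section{Introduction}

A natural way to make a model trustworthy is to disclose everything: its code, the algorithm that trained it, and the training data. If new data are cheap, an auditor can simply measure the model's accuracy. If they are not, the disclosed material is all that the auditor has. \emph{Is that enough to decide whether the model generalizes?}

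Moitra, Mossel and Sandon \cite{MMS} showed that it need not be. They built a learner whose good and bad models look alike, and called this \emph{spoofing}. Their learner hides the behavior of its model with indistinguishability obfuscation, one of the strongest tools in cryptography. This leaves room to hope that spoofing is beyond the reach of an agent with ordinary means, such as the following one.

\begin{scenario}
A vendor runs a study that nobody can afford to repeat. It releases a diagnostic model and every record of the study except one. The code of the model is not obfuscated, and neither the code nor the data involves any cryptography beyond a block cipher. Could the vendor have arranged, undetectably, for the model to fail on half of all future patients?
\end{scenario}

We show that for some data distributions it could, whatever the size of the study. More generally, we identify the computational hardness that spoofing requires.
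\begin{enumerate}
\item[(1)] One-way functions suffice for strong spoofing. Obfuscation can therefore be deleted from the main theorem of \cite{MMS}, and its other hypothesis weakened. No further weakening is possible, because spoofing implies one-way functions.
\item[(2)] If the distribution may depend on the sample size, as in the unconditional theorem of \cite{MMS}, no hardness is needed at all.
\item[(3)] Public-key encryption is needed exactly when the learner wants to control the outcome while holding no data that the auditor lacks.
\end{enumerate}

Several related questions have been studied since \cite{MMS}. Goldwasser, Kim, Vaikuntanathan and Zamir \cite{GKVZ} plant undetectable backdoors, which are triggered by perturbed inputs and leave the accuracy on the data distribution essentially unchanged. Luck et al.\ \cite{Luck} give models that pass a zero-knowledge audit and then fail on fresh data; there the auditor sees neither the model nor its training set. Closest to our second result is the work of Gastpar, Nachum, Shafer and Weinberger \cite{GNSW1,GNSW2}. For families of distributions chosen according to the sample size, they show that every estimator of the loss of certain learners is far off with constant probability. We will see that no information-theoretic argument can give our first result, since a fixed family of distributions on $n$-bit inputs can fool unbounded testers at only $O(n)$ sample sizes. We know of no earlier work that weakens the hypotheses of \cite{MMS}.

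\subsection{Definitions and Main Results}

Efficient means probabilistic polynomial time. A \emph{generator} is an efficient algorithm $D$ that on input $1^n$ outputs a set $S\subseteq\bits^n$ and a function $f:S\to\bits$, in the form of circuits that sample uniformly from $S$ and compute $f$. A \emph{sample} is a pair $(X,f(X))$ with $X$ uniform in $S$; samples are drawn independently. A \emph{learner} is an efficient algorithm that maps samples to a \emph{model} $\fh$, a deterministic program running in time polynomial in the length of the learner's input. We write $\err(\fh)=\Pr_{X\in S}[\fh(X)\ne f(X)]$.

A \emph{sample size} is any polynomially bounded function $m=m(n)\ge1$. Probabilities include the coins of $D$, and all conditions are required for sufficiently large $n$.

\begin{definition}[\cite{MMS}]\label{def:strong}
A learner $L$ \emph{strongly spoofs} under $D$ with $m$ samples if its output $\fh$ satisfies the following.
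\begin{enumerate}
\item $\fh$ labels all $m$ samples correctly.
\item $\err(\fh)=0$ with probability $1/2$, and $\err(\fh)=1/2$ with probability $1/2$.
\item Let $V$ be the indicator of $\err(\fh)=0$. Every efficient tester, given the samples and the code of $\fh$, guesses $V$ with probability at most $2/3$.
\end{enumerate}
\end{definition}

The \emph{advantage} of a tester is its success probability minus $1/2$. Definition~\ref{def:strong} does not ask that the learner control $V$. A malicious learner would want to, so we also consider the following variant.

\begin{definition}\label{def:delib}
Suppose $L$ receives $m$ \emph{published} samples, $w$ \emph{withheld} samples and a uniform bit $v$. It \emph{deliberately spoofs} under $D$ if the following hold.
\begin{enumerate}
\item $\fh$ labels all published samples correctly.
\item $\err(\fh)=(1-v)/2$, except with negligible probability.
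\item Every efficient tester, given the published samples and the code of $\fh$, guesses $v$ with probability at most $2/3$.
\end{enumerate}
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:owf}
The following are equivalent.
\begin{enumerate}
\item[(a)] One-way functions exist.
\item[(b)] There are $D$ and $L$ such that, for every sample size $m$, $L$ strongly spoofs under $D$ with $m$ samples.
\item[(c)] There are $D$ and $L$ such that, for every sample size $m$, $L$ deliberately spoofs under $D$ with $m$ published samples and one withheld sample.
\end{enumerate}
Moreover, under (a) we can ensure that every efficient tester in (b) and (c) has negligible advantage.
\end{theorem}

Statement (b) is the conclusion of the main theorem of \cite{MMS}. Their hypothesis of unique signatures by itself implies (a).

Our second result describes what is possible with no assumptions.

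\begin{theorem}\label{thm:unc}
Let $\mathcal M_n$ be a set of $r=r(n)\ge1$ positive integers that can be listed in unary in time polynomial in $n$. Put $\kappa=\lfloor n/(r+1)\rfloor$ and suppose $\max\mathcal M_n\le2^{\kappa-1}$. Then there are $D$ and $L$ such that, for every $m\in\mathcal M_n$, conditions 1 and 2 of Definition~\ref{def:strong} hold and every tester, regardless of running time, has advantage at most $m^22^{-\kappa}$.

Conversely, for any $D$, $L$ and $n$, there are at most $72(n+1)$ values of $m$ for which condition 2 holds and no tester, regardless of running time, guesses $V$ with probability above $2/3$.
\end{theorem}

The unconditional theorem of \cite{MMS} uses $n^c$ samples and bounds by $1/6$ the advantage of testers running in time $O(n^{c'})$, for infinitely many $n$. Taking $\mathcal M_n=\{n^c\}$ gives advantage $2^{-\Omega(n)}$, for all testers and all large $n$. One can also handle $\Omega(n/\log n)$ prescribed sizes up to $n^c$ with advantage $1/n$, so the converse is tight up to a logarithmic factor.

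The strong spoofer of \cite{MMS} has a property beyond the statement of their theorem: it is deliberate with no withheld samples. Our third result finds the exact assumption behind this property.

\begin{theorem}\label{thm:pke}
The following are equivalent.
\begin{enumerate}
\item[(a)] Public-key encryption exists.
\item[(b)] There are $D$ and $L$ such that, for every sample size $m$, $L$ deliberately spoofs under $D$ with $m$ published samples and none withheld, and every efficient tester has negligible advantage.
\item[(c)] There are $D$, $L$ and a polynomial time computable sample size $m$ such that $L$ deliberately spoofs under $D$ with $m$ published samples and none withheld.
\end{enumerate}
If the encryption scheme is perfectly correct, then $\err(\fh)=(1-v)/2$ always holds in (b).
\end{theorem}

Obfuscation and one-way functions give perfectly correct public-key encryption \cite{SW}, so this theorem also implies the main theorem of \cite{MMS}. Public-key encryption has no black-box construction from one-way functions \cite{IR}, so in that sense one withheld sample changes the assumption required.

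\begin{remark}
The constructions of \cite{MMS} have two more features worth comparing. First, in their strong spoofer, membership in $S$ can be checked publicly. In Section~\ref{sec:support} we add such a check to Theorems~\ref{thm:owf} and~\ref{thm:pke} with no further assumption. Our check is sound against efficient algorithms, whereas theirs is exact. We obtain an exact check from the bilinear Diffie--Hellman assumption, and do not know whether one-way functions suffice for it. Second, their unconditional learner chooses the outcome, and that of Theorem~\ref{thm:unc} does not. By Theorem~\ref{thm:pke}, keeping this feature against all efficient testers would yield public-key encryption.
\end{remark}

\subsection{Proof Ideas}

Suppose that the samples are shares of a secret bit $b$, in such a way that $m$ shares reveal nothing and $m+1$ shares determine $b$. The learner writes its $m$ shares into the model, along with a random bit $c$. A fresh input supplies the missing share, so the model can recover $b$. It is programmed to err on half of all inputs if $b=c$, and on none otherwise. The tester can read and understand every line of this code, and still has to guess $b$. A learner with one withheld share knows $b$ and can choose $c$ as it pleases. With Shamir's scheme \cite{Sha} this proves the first half of Theorem~\ref{thm:unc}. Linear systems that the sample fails to determine were used for a similar purpose in \cite{GNSW1}.

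The difficulty in Theorem~\ref{thm:owf} is that one distribution must serve for every $m$. We need a secret for every threshold, while a sample has only $n$ bits and $m$ may be far larger than $n$. Short shares for many thresholds were constructed from public-key tools in \cite{KORT}. We instead use the classical fact that a sorting network on $N$ bits computes all $N$ threshold functions with $O(N\log^2N)$ monotone gates. Applying Yao's secret sharing scheme for monotone circuits (see \cite{Vinod}) gives one short key per party and a public table of nearly linear size. Much as in Krawczyk's scheme \cite{Kra}, we spread the table among the shares. The table is so short that the samples reveal all of it while at least half of the keys are still missing. Finally, following \cite{MMS}, every sample carries a separate block for each power of two $N$.

For the converse, suppose that the accuracy of $\fh$ is uncertain given the sample. Then its errors on two fresh points are correlated, so one more sample noticeably lowers the entropy of the next. This entropy starts at $O(n)$, so it can drop in this way only $O(n)$ times. At other sample sizes the tester succeeds by sampling from the posterior, which is feasible if there are no one-way functions. The role of the conditional variance of the loss was pointed out in \cite{GNSW2}, and a similar combination of entropy and inversion appears in \cite{NR}.

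For Theorem~\ref{thm:pke}, the samples reveal all the public keys in a large pool but at most half of the secret keys. The learner encrypts $v$ under keys whose secret halves are missing. Samples that carry decryption keys are familiar from lower bounds for adaptive data analysis \cite{HU}. There, Nissim, Stemmer and Tsfadia \cite{NST} use identity-based encryption for an attacker who does not know the distribution, and show that attacks with the known structure imply key agreement. Spreading the public keys over the samples lets us use ordinary encryption. In the other direction, the training set is a public key, the model is a ciphertext, and fresh samples are a secret key.

\section{Strong Spoofing from One-Way Functions}\label{sec:owf}

\subsection{Preliminaries}

We write $a|_k$ for the first $k$ bits of a string $a$, and identify $\bits^k$ with $\{0,\dots,2^k-1\}$. The security parameter is $\lambda=\lfloor n^\gamma\rfloor$ for a small rational constant $\gamma>0$, so negligible in $\lambda$ and negligible in $n$ mean the same thing.

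If one-way functions exist, then so do the following objects \cite{HILL,GGM}.
\begin{itemize}
\item A \emph{pseudorandom generator}: a polynomial time map $G=(G_0,G_1)$ from $\bits^\lambda$ to $\bits^\lambda\times\bits^\lambda$ whose value on a uniform input no efficient algorithm distinguishes from uniform with nonnegligible advantage.
\item A \emph{pseudorandom function}: a polynomial time family $F_s$, $s\in\bits^\lambda$, with any desired polynomial input and output lengths, which no efficient oracle algorithm distinguishes from a random function with nonnegligible advantage.
\end{itemize}

Our reductions may use $O(\log\lambda)$ bits of advice, such as $n$, $m$ and the index of a hybrid. This does not require nonuniform assumptions. Every security experiment we use can be simulated efficiently, so a reduction can estimate its own advantage under each advice string and use the best one.

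We also need Batcher's bitonic sorting network \cite{Bat} on $N=2^k$ positions. It has $d=k(k+1)/2$ layers, indexed in order by the pairs $(y,z)$ with $y=1,\dots,k$ and $z=y-1,\dots,0$. Layer $(y,z)$ compares position $i$ with position $i\oplus2^z$. Position $i$ receives the minimum if bits $y$ and $z$ of $i$ agree, and the maximum otherwise; bits are numbered from the least significant, starting at $0$. The network sorts every input into increasing order.

Let \emph{wire} $(l,i)$ be position $i$ after $l$ layers. We use three facts. Each wire with $l<d$ enters exactly one comparator, which can be found in time polynomial in $k$. On bits, a comparator outputs the AND and the OR of its inputs. Lastly, wire $(d,N-t)$ has value $1$ exactly when at least $t$ inputs are $1$.

\subsection{Our construction}

A \emph{key system} is a polynomial time algorithm that takes a seed $s\in\bits^\lambda$, a \emph{level} $1\le k\le\lambda$ and an index $i\in\bits^k$. It returns a \emph{private string} $\alpha_{k,i}$ and a \emph{public string} $\beta_{k,i}$, each padded to a polynomial length $\ell(\lambda)$. Algorithm~\ref{alg:D} turns any key system into a generator.

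\begin{algorithm}[ht]
\caption{The generator $D(1^n)$}\label{alg:D}
\begin{enumerate}
\item Draw $s$ uniformly from $\bits^\lambda$.
\item For a tuple $u=(a_1,\dots,a_\lambda,a'_1,\dots,a'_{\lambda^2})$ of $\lambda$-bit strings, let $x(u)$ consist of $u$, followed for each $k=1,\dots,\lambda$ by
\[
\alpha_{k,a_1|_k},\dots,\alpha_{k,a_\lambda|_k},\qquad \beta_{k,a'_1|_k},\dots,\beta_{k,a'_{\lambda^2}|_k},
\]
and padded with zeros to length $n$.
\item Output the set $S$ of all strings $x(u)$, and the constant function $f=1$.
\end{enumerate}
\end{algorithm}

Before padding, $x(u)$ has $(\lambda+\lambda^2)\lambda(1+\ell(\lambda))$ bits, which is at most $n$ if $\gamma$ is small enough and $n$ is large. The map $u\mapsto x(u)$ is injective and efficient, so a uniform $u$ gives a uniform element of $S$. As in \cite{MMS}, the target $f$ is constant. Any other fixed efficient target can be obtained by adding $1\oplus f$ to the output of our models.

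Given $m$ published samples, let $k$ be the level with
\[
2\lambda m\le N=2^k<4\lambda m .
\]
Then $k=O(\log n)$, so $k\le\lambda$ for large $n$. Let $I$ be the set of indices $a_j|_k$ occurring in the samples. Since $|I|\le\lambda m\le N/2$, we may let $J$ consist of the first $N/2$ indices outside $I$. Put $S_J=\{x(u):a_1|_k\in J\}$. Call the samples \emph{complete} if every element of $\bits^k$ occurs in them as some $a'_j|_k$. Note that $I$, $J$ and completeness depend only on the tuples $u$, which are independent of $s$.

\begin{lemma}\label{lem:samples}
The following hold for every key system.
\begin{enumerate}
\item $S_J$ contains exactly half of $S$, and none of the published samples.
\item The samples are complete except with probability at most $Ne^{-\lambda/4}$, which is negligible.
\item With probability at least $1-2^{-\lambda}$, one further sample contains $\alpha_{k,i}$ for some $i\notin I$.
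\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $|J|=N/2$ and $J\cap I=\emptyset$. For the second, a given index is missed with probability $(1-1/N)^{\lambda^2m}\le e^{-\lambda/4}$, and we take a union bound. For the third, each of the $\lambda$ new private indices lies in $I$ independently with probability at most $1/2$.
\end{proof}

\subsection{A secret for every threshold}

Complete samples contain all the public strings of level $k$ and exactly $|I|$ of its private strings. Every element of $S_J$ supplies one more. We therefore want a key system in which, for each $t$, some bit $b_t$ is hidden from $t-1$ private strings and revealed by $t$ of them.

Fix a level $k$, and give each wire $\omega$ of the sorting network a key $K_\omega\in\bits^\lambda$. To a comparator with input wires $p,q$, OR output $o$ and AND output $o'$, associate the three \emph{entries}
\begin{equation}\label{eq:entries}
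K_o\oplus G_0(K_p),\qquad K_o\oplus G_0(K_q),\qquad K_{o'}\oplus G_1(K_p)\oplus G_1(K_q).
\end{equation}
The \emph{table} $T$ lists the entries of all comparators. For $1\le t\le N$, let $b_t$ be the first bit of $K_{(d,N-t)}$.

\begin{lemma}\label{lem:rec}
Given $T$, a set $I\subseteq\bits^k$ with $|I|\ge t$, and the keys $K_{(0,i)}$ for $i\in I$, one can compute $b_t$ in time polynomial in $N$ and $\lambda$.
\end{lemma}

\begin{proof}
Run the network on the indicator vector of $I$. We recover, layer by layer, the key of every wire of value $1$. If an OR output has value $1$, we know $K_p$ or $K_q$, and one of the first two entries gives $K_o$. If an AND output has value $1$, we know both, and the third entry gives $K_{o'}$. Wire $(d,N-t)$ has value $1$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $k=O(\log\lambda)$, and let the wire keys be independent and uniform. Suppose an efficient algorithm chooses a proper subset $I$ of $\bits^k$, and then receives $T$ and the keys $K_{(0,i)}$ for $i\in I$. Then its advantage in guessing $b_{|I|+1}$ is negligible.
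\end{lemma}

\begin{proof}
Call a wire \emph{dead} if it has value $0$ when the network is run on the indicator vector of $I$. List the $dN$ wires $(l,i)$ with $l<d$ in order of increasing $l$. For $0\le j\le dN$, let $\mathcal H_j$ be the experiment in which, for every dead wire $\omega$ among the first $j$, the table is built with an independent uniform pair in place of $G(K_\omega)$. Thus $\mathcal H_0$ is the real experiment.

We first make an observation. Let $\omega=(l,i)$ be dead with $l\ge1$, and suppose that the replacement has been made for every dead wire $(l-1,i')$. If $\omega$ is an OR output, both inputs of its comparator are dead, so the two entries containing $K_\omega$ as a summand have uniform masks. If $\omega$ is an AND output, at least one input is dead, so the one such entry has a uniform mask. Each mask appears in only one entry of the table, because each wire enters only one comparator. Hence these entries can be replaced by fresh uniform strings without changing the joint distribution of the keys and the table.

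Now let $\omega$ be the $j$th wire. If $\omega$ is not dead, $\mathcal H_{j-1}$ and $\mathcal H_j$ proceed identically. Suppose it is dead. If it is an input wire, its key is not given to the algorithm; otherwise the observation applies in both experiments. In either case $\mathcal H_{j-1}$ can be run from $G(K_\omega)$ without knowing $K_\omega$, and substituting a uniform pair for $G(K_\omega)$ gives $\mathcal H_j$. A distinguisher for $G$ can choose all the other keys itself, including the output keys, and check whether the guess is correct. So the success probabilities in $\mathcal H_{j-1}$ and $\mathcal H_j$ differ negligibly, uniformly in $j$. There are only polynomially many $j$.

Finally, wire $(d,N-|I|-1)$ is dead. By the observation, in $\mathcal H_{dN}$ its key is independent of everything the algorithm sees. The success probability there is exactly $1/2$.
\end{proof}

Our key system is as follows. At level $k$, set $K_{(l,i)}=F_s(k,l,i)$. Let $\alpha_{k,i}=K_{(0,i)}$, and let $\beta_{k,i}$ list the entries \eqref{eq:entries} of the $d$ comparators that touch position $i$. These strings have at most $3\lambda d\le3\lambda^3$ bits. Each can be computed with $O(d)$ evaluations of $F_s$ and $G$, even at levels where the whole network is exponentially large. The public strings of a level together contain its table.

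\subsection{Proof that (a) implies (b) and (c) in Theorem~\ref{thm:owf}}

Let $D$ be Algorithm~\ref{alg:D} with this key system, and let $L$ be Algorithm~\ref{alg:L}.

\begin{algorithm}[ht]
\caption{The learner $L$}\label{alg:L}
\begin{enumerate}
\item Compute $k$, $I$ and $J$ from the samples, and draw a uniform bit $c$.
\item If the samples are not complete, return the model that outputs $c$ when $a_1|_k\in J$ and $1$ otherwise.
\item Otherwise read $T$ and $(K_{(0,i)})_{i\in I}$ from level $k$ of the samples. Return the model that does the following on input $x(u)$:
\begin{enumerate}
\item Set $j=a_1|_k$. If $j\notin J$, output $1$.
\item Otherwise read $K_{(0,j)}$ from the input, compute $b_{|I|+1}$ by applying Lemma~\ref{lem:rec} to $I\cup\{j\}$, and output $b_{|I|+1}\oplus c$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{proof}
Since $N<4\lambda m$, the learner and its model run in time polynomial in $n$ and $m$. Let $b=b_{|I|+1}$ if the samples are complete, and $b=0$ otherwise. In both cases $\fh$ equals $b\oplus c$ on $S_J$ and $1$ on the rest of $S$. By Lemma~\ref{lem:samples}, it fits the samples, and its error is $0$ if $b\oplus c=1$ and $1/2$ otherwise. So $V=b\oplus c$, which is exactly uniform. This proves conditions 1 and 2 of Definition~\ref{def:strong}.

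Let $A$ be an efficient tester. The whole experiment, including the computation of $V$, can be run efficiently with oracle access to $F_s$. Replacing $F_s$ by a random function therefore changes the success probability of $A$ negligibly. After this replacement, all wire keys at all levels are independent and uniform.

We now use $A$ in the game of Lemma~\ref{lem:hide}. Draw the $m$ tuples $u$ and submit the resulting set $I$. The table and keys that we receive determine level $k$ of every sample. Fill in the other levels by drawing the polynomially many keys that they involve. Run $L$, run $A$, and output the guess of $A$ plus $c$ modulo $2$. When the samples are complete, this equals $b_{|I|+1}$ exactly when $A$ guesses $V$. By Lemmas~\ref{lem:samples} and~\ref{lem:hide}, $A$ has negligible advantage. This proves (b).

For (c), change only the choice of $c$. If the published samples are complete and the withheld sample contains $\alpha_{k,i}$ for some $i\notin I$, the learner computes $b'=b_{|I|+1}$ by Lemma~\ref{lem:rec}. Otherwise it sets $b'=0$. It then takes $c=v\oplus b'$. By Lemma~\ref{lem:samples}, $b'=b$, and hence $V=v$, except with probability $2^{-\lambda}$. Since $v$ is uniform, $c$ is still uniform and independent of the seed and the samples. So the published samples, the model and $V$ have the same joint distribution as before. A tester's advantage in guessing $v$ is within $2^{-\lambda}$ of its advantage in guessing $V$, and is therefore negligible.
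\end{proof}

\begin{remark}
These models are nearly as short as possible. They have $O(\lambda Nd)=O(mn^{2\gamma}\log^2n)$ bits, and $\gamma$ can be arbitrarily small. On the other hand, there are fewer than $2^{m-1}$ programs of at most $m-2$ bits, and each one with error $1/2$ fits the samples with probability $2^{-m}$. By this standard Occam argument, a learner restricted to $m-2$ bits cannot satisfy conditions 1 and 2.
\end{remark}

\section{Unconditional Spoofing and Its Limits}

\subsection{Case: few sample sizes}

\begin{proof}[Proof of the first half of Theorem~\ref{thm:unc}]
Let $q=2^\kappa$. Identify $\mathbb F_q$ with $\bits^\kappa$ using an irreducible polynomial, which can be found deterministically in polynomial time \cite{Sho}. For each $m\in\mathcal M_n$, the generator independently draws a uniform polynomial $P_m$ over $\mathbb F_q$ of degree at most $m$. It outputs $f=1$ and
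\[
S=\bigl\{\bigl(t,(P_m(t))_{m\in\mathcal M_n}\bigr):t\in\mathbb F_q\bigr\},
\]
padded from $(r+1)\kappa$ bits to $n$ bits.

Suppose the learner has $m\in\mathcal M_n$ samples, with first coordinates $t_1,\dots,t_m$. Let $J$ consist of the first $q/2$ elements of $\mathbb F_q\setminus\{t_1,\dots,t_m\}$. Whether $t\in J$ can be decided efficiently by comparing $t$ with the $t_i$. If the $t_i$ are distinct, let $b$ be the first bit of the degree $m$ coefficient of $P_m$; otherwise let $b=0$. The learner draws a uniform bit $c$. Its model outputs $1$ if $t\notin J$ and $b\oplus c$ if $t\in J$. When the $t_i$ are distinct, the model finds $b$ by interpolating $P_m$ from the $m$ stored points and the point in its input. As before, conditions 1 and 2 hold with $V=b\oplus c$.

Condition on distinct values $t_1,\dots,t_m$. The map taking $P_m$ to its degree $m$ coefficient and its values at these points is a bijection onto $\mathbb F_q^{m+1}$. So $b$ is uniform and independent of the samples and $c$, which together determine the code of the model. Every tester then succeeds with probability exactly $1/2$. The $t_i$ fail to be distinct with probability at most $m^2/q$.
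\end{proof}

Here the samples do not determine $S$. This is why the result is consistent with the observation in \cite{MMS} that a tester who knows the distribution can compute the error in polynomial space.

\subsection{Case: many sample sizes}

The next lemma holds for every generator and every learner, whatever errors its models have.

\begin{lemma}\label{lem:var}
Fix $D$, $n$, $w\ge0$ and a randomized learner. When the learner is run with $m$ published and $w$ withheld samples, let $W_m$ consist of the published samples and the model, and let $\eps_m$ be the error of the model. Put $\sigma_m=\E\Var(\eps_m\mid W_m)$. Then
\[
\sum_{m\ge1}\sigma_m^2\le\frac{(w+1)(n+1)}8 .
\]
\end{lemma}

\begin{proof}
Draw $(S,f)$ from $D$ and then samples $Z_1,Z_2,\dots$. This sequence is exchangeable. Using natural logarithms, let $h_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)$, so that $0\le h_j\le n+1$.

Fix $m$. Let the learner publish $Z_1,\dots,Z_m$ and withhold the next $w$ samples. Put $Y=Z_{m+w+1}$ and $Y'=Z_{m+w+2}$. Since $W_m$ contains the first $m$ samples, $H(Y'\mid W_m)\le h_m$. The pair $(W_m,Y)$ is a function of the first $m+w+1$ samples and of the learner's independent coins, among which we count $v$. So $H(Y'\mid W_m,Y)\ge h_{m+w+1}$, and
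\begin{equation}\label{eq:mi}
\mathrm I(Y;Y'\mid W_m)\le h_m-h_{m+w+1}.
\end{equation}

Let $B$ and $B'$ indicate that the model errs on $Y$ and on $Y'$. Given $(S,f)$ and $W_m$, they are independent bits with mean $\eps_m$. Hence their covariance given $W_m$ alone is $\Var(\eps_m\mid W_m)$. For two bits with covariance $\rho$, each of the four joint probabilities differs from the product of the marginals by $|\rho|$. The total variation distance from the product distribution is thus $2|\rho|$, and by Pinsker's inequality the mutual information is at least $8\rho^2$. Data processing and Jensen's inequality now give
\[
\mathrm I(Y;Y'\mid W_m)\ge \mathrm I(B;B'\mid W_m)\ge8\,\E\bigl[\Var(\eps_m\mid W_m)^2\bigr]\ge8\sigma_m^2 .
\]
Combining this with \eqref{eq:mi} and telescoping, $8\sum_m\sigma_m^2\le h_1+\dots+h_{w+1}\le(w+1)(n+1)$.
\end{proof}

\begin{proof}[Proof of the second half of Theorem~\ref{thm:unc}]
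Take $w=0$, let $m$ be one of the values in question, and let $p=\Pr[V=1\mid W_m]$. The best tester fails with probability $\E\min(p,1-p)$, so this is at least $1/3$. Since $\eps_m=(1-V)/2$,
\[
\sigma_m=\tfrac14\E[p(1-p)]\ge\tfrac18\E\min(p,1-p)\ge\tfrac1{24}.
\]
By Lemma~\ref{lem:var}, there are at most $24^2(n+1)/8=72(n+1)$ such $m$.
\end{proof}

\subsection{One-way functions are necessary}

To make the tester efficient we use a theorem of Impagliazzo and Luby.

\begin{lemma}[\cite{IL}]\label{lem:IL}
Suppose one-way functions do not exist. Let $g_n$ be a polynomial time computable family of functions on strings of length polynomial in $n$, and let $R$ be a uniform input. Then there is an efficient algorithm $\mathrm{Inv}$ such that, for infinitely many $n$, the pairs $(R,g_n(R))$ and $(\mathrm{Inv}(1^n,g_n(R)),g_n(R))$ are within total variation distance $1/n$.
\end{lemma}

\begin{proof}[Proof that (b) and (c) each imply (a) in Theorem~\ref{thm:owf}]
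Let $D$ and $L$ be as in (b) or (c), with $w=0$ or $w=1$ respectively. Suppose one-way functions do not exist. Let $M$ be the power of two in $[n^2,2n^2)$. Let $R$ consist of a uniform $m\in\{1,\dots,M\}$ and all the coins needed to run $D$, draw the samples and run $L$. Define $g_n(R)=W$ to be the published samples together with the model $\fh$. Note that $W$ determines $m$. Write $\eps=\err(\fh)$.

On input $W$, our tester computes $R'=\mathrm{Inv}(1^n,W)$, and runs $D$ with the coins in $R'$ to obtain $(S',f')$. It draws $n$ samples from $(S',f')$ and computes the fraction $\widehat\eps$ on which $\fh$ errs. It outputs $1$ exactly when $\widehat\eps<1/4$.

Suppose first that $R'$ is an exactly uniform preimage of $W$. Let $\eps'$ be the error of $\fh$ with respect to $(S',f')$. Given $W$, the variables $\eps$ and $\eps'$ are independent and identically distributed. By Cauchy--Schwarz and Lemma~\ref{lem:var},
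\[
\E(\eps-\eps')^2=\frac2M\sum_{m=1}^M\sigma_m\le2\sqrt{\frac{(w+1)(n+1)}{8M}}=O(n^{-1/2}).
\]
Also $\E(\widehat\eps-\eps')^2\le1/(4n)$. Markov's inequality gives
\begin{equation}\label{eq:est}
\Pr\bigl[\,|\widehat\eps-\eps|\ge1/4\,\bigr]=O(n^{-1/2}).
\end{equation}
Both the exact preimage and the output of $\mathrm{Inv}$ are independent of $R$ given $W$. So for the infinitely many $n$ in Lemma~\ref{lem:IL}, using $\mathrm{Inv}$ changes this probability by at most $1/n$.

For each such $n$, choose a value $m(n)\le M$ conditioned on which \eqref{eq:est} holds, and put $m(n)=1$ for the other $n$. At this sample size, condition 2 of the relevant definition shows that the tester succeeds with probability $1-o(1)$ along infinitely many $n$. This contradicts condition 3.
\end{proof}

\section{Deliberate Spoofing with No Withheld Data}

A \emph{public-key encryption scheme} consists of efficient algorithms $\mathrm{Gen}$, $\mathrm{Enc}$ and $\mathrm{Dec}$ for one-bit messages. For $(pk,sk)$ drawn from $\mathrm{Gen}(1^\lambda)$ and a uniform bit $v$, we require that $\mathrm{Dec}(sk,\mathrm{Enc}(pk,v))=v$ except with negligible probability, and that every efficient algorithm has negligible advantage in guessing $v$ from $pk$ and $\mathrm{Enc}(pk,v)$. The scheme is \emph{perfectly correct} if decryption never fails. We may take $\mathrm{Dec}$ to be deterministic by including its coins in $sk$. Such a scheme implies one-way functions \cite{IL}, and hence pseudorandom functions.

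We use the uniform version of Yao's XOR lemma.

\begin{lemma}[see \cite{GNW}]\label{lem:xor}
Let $(W,v)$ be a pair that can be sampled efficiently given $1^n$, where $v$ is a bit. Suppose every efficient algorithm guesses $v$ from $W$ with probability at most $2/3$ for all large $n$. Then, for $n$ independent copies, every efficient algorithm has negligible advantage in guessing $v_1\oplus\dots\oplus v_n$ from $W_1,\dots,W_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pke}]
Assume (a). Use Algorithm~\ref{alg:D} with the key system in which $\beta_{k,i}$ and $\alpha_{k,i}$ are the public and secret keys produced by $\mathrm{Gen}(1^\lambda)$ with coins $F_s(k,i)$. The learner computes $k$, $I$ and $J$. If the samples are not complete, its model outputs $v$ on $S_J$ and $1$ elsewhere. Otherwise it computes $C_j=\mathrm{Enc}(\beta_{k,j},v)$ independently for each $j\in J$, and returns the model
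\[
\fh(x(u))=\begin{cases}\mathrm{Dec}(\alpha_{k,j},C_j)&\text{if }j=a_1|_k\in J,\\ 1&\text{otherwise,}\end{cases}
\]
which reads $\alpha_{k,j}$ from its input.

By Lemma~\ref{lem:samples}, this model fits the samples, and has error $(1-v)/2$ whenever every $C_j$ decrypts correctly. For a perfectly correct scheme this always happens. In general, a decryption failure has negligible probability when $F_s$ is replaced by a random function, by a union bound over $J$. A failure can be detected with oracle access to $F_s$, so its probability is negligible in the real experiment too.

To bound the advantage of a tester, again replace $F_s$ by a random function, and discard the negligible event that the samples are incomplete. The key pairs are now independent. For $j\in J$, the secret key $\alpha_{k,j}$ is used in neither the samples nor the code of the model. Change the ciphertexts $C_j$ from encryptions of $0$ to encryptions of $1$, one at a time. For each step, a reduction draws the tuples $u$, uses its challenge public key and ciphertext as $\beta_{k,j}$ and $C_j$, and generates everything else itself. So each of the $N/2$ steps changes the tester's output distribution negligibly. This proves (b), which clearly implies (c).

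Now assume (c). To generate keys, run $D(1^n)$ and draw $m+n$ samples. The first $m$ form the public key and the other $n$ form the secret key. To encrypt $v$, run $L$ on the public key and $v$, and send the model. To decrypt, output $1$ exactly when the model fits every sample in the secret key. By condition 2 of Definition~\ref{def:delib}, decryption fails with probability at most $2^{-n}$ plus a negligible term. By condition 3, no efficient algorithm guesses a uniform message with probability above $2/3$.

Finally, take $n$ independent key pairs, and encrypt a bit by splitting it into $n$ random bits with that parity, one for each key. The decryption error remains negligible, and Lemma~\ref{lem:xor} gives security. This proves (a).
\end{proof}

\section{Checking the Support}\label{sec:support}

The setting that motivates \cite{MMS} has a publicly specified distribution whose elements are easy to recognize and hard to produce. Our constructions can be placed in this setting.

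\begin{proposition}\label{prop:check}
Under the same assumptions, the generators in Theorems~\ref{thm:owf} and~\ref{thm:pke} can be chosen so that all elements of $S$ contain a common string $\pp$, and there is a polynomial time test, depending only on $\pp$, with the following properties.
\begin{enumerate}
\item Except with negligible probability, $\pp$ determines $S$.
\item The test accepts every element of $S$.
\item An efficient algorithm that is given polynomially many samples has negligible probability of finding any other accepted string.
\end{enumerate}
\end{proposition}

\begin{proof}
One-way functions give two standard tools. The first is a computationally hiding commitment scheme in which, except with negligible probability over a public random string, no commitment has two different openings \cite{Naor}. The second is a strongly unforgeable signature scheme, meaning that an efficient algorithm with a signing oracle cannot produce any new valid pair of a message and a signature (\cite{Rom}; \cite[Section 6.5.2]{Gol}). We may assume that signing is deterministic, by deriving its coins from a pseudorandom function whose seed is part of the signing key.

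Let $\pp$ consist of a verification key, the public random string, and a commitment to the seed $s$ and the signing key. Append to each unpadded string $x(u)$ both $\pp$ and the signature of that string, decreasing $\gamma$ to make room. The test checks the copy of $\pp$, the signature and the padding. The learner and its model ignore the new fields, so all errors are unchanged. Property 1 follows from binding, and property 2 is immediate.

By hiding, replacing the commitment with a commitment to zeros has a negligible effect on the success of any efficient tester or forger. After this change, a tester for the original construction can produce the new fields itself, so they do not help it. Property 3 is then exactly strong unforgeability.
\end{proof}

A specific assumption gives an exact test. Here we use identity-based encryption, as in \cite{NST}, and allow the sampler to draw uniform elements of $\mathbb Z_p$.

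\begin{proposition}
Assume that the decisional bilinear Diffie--Hellman problem is hard in symmetric pairing groups of prime order whose elements have unique, efficiently recognizable encodings. Then statement (b) of Theorem~\ref{thm:pke} holds with $\err(\fh)=(1-v)/2$ always, for a generator such that membership in $S$ can be decided in polynomial time given any one element of $S$.
\end{proposition}

\begin{proof}
We use the scheme of Boneh and Boyen \cite{BB}, in a group of prime order $p>2^{\lambda+1}$ with generator $g$ and pairing $e$. Its public parameters $\pp$ consist of the group and elements $g,g_1=g^z,g_2,h$. A key for the identity $y\in\mathbb Z_p$ is
\[
(d_0,d_1)=\bigl(g_2^z(g_1^yh)^\rho,\;g^\rho\bigr),\qquad\rho\text{ uniform in }\mathbb Z_p .
\]
Anyone can encrypt to $y$ using $\pp$, and every key for $y$ decrypts correctly. Under our assumption the scheme is selectively secure: for an identity chosen before $\pp$ is drawn, encryptions of two messages are indistinguishable even given keys for other identities.

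Each identity has exactly $p$ keys, namely the solutions of $e(d_0,g)=e(g_1,g_2)\,e(g_1^yh,d_1)$. Regard a string of length at most $\lambda$ as an identity by prefixing a $1$ and reading it in binary. Let $f=1$, and let $S$ consist of all padded tuples $(\pp,a,\delta_1,\dots,\delta_\lambda)$ in which $a\in\bits^\lambda$ and each $\delta_k$ is a key for $a|_k$. The pairing equation decides membership in $S$. Choosing $a$ uniformly and generating fresh keys samples $S$ uniformly.

The learner takes $k$ with $2m\le2^k<4m$, and lets $J$ be the first $2^{k-1}$ strings of length $k$ that are not prefixes of any sampled $a$. It encrypts $v$ to every identity in $J$. Its model decrypts the appropriate ciphertext with $\delta_k$ if $a|_k\in J$, and outputs $1$ otherwise. This model fits the samples and has error exactly $(1-v)/2$. The set $J$ is independent of $\pp$, and no sample contains a key for an identity in $J$. So selective security lets us change the ciphertexts one at a time, and every efficient tester has negligible advantage.
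\end{proof}

\begin{thebibliography}{GNSW24}
\small

\bibitem[Bat68]{Bat} K. E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem[BB04]{BB} D. Boneh and X. Boyen. Efficient selective-ID secure identity-based encryption without random oracles. \emph{EUROCRYPT}, 2004.

\bibitem[GGM86]{GGM} O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. \emph{J. ACM} 33, 1986.

\bibitem[GKVZ22]{GKVZ} S. Goldwasser, M. P. Kim, V. Vaikuntanathan and O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.

\bibitem[GNSW23]{GNSW1} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

\bibitem[GNSW24]{GNSW2} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

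\bibitem[GNW11]{GNW} O. Goldreich, N. Nisan and A. Wigderson. On Yao's XOR-lemma. In \emph{Studies in Complexity and Cryptography}, LNCS 6650, 2011.

\bibitem[Gol04]{Gol} O. Goldreich. \emph{Foundations of Cryptography, Volume II}. Cambridge University Press, 2004.

\bibitem[HILL99]{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28, 1999.

\bibitem[HU14]{HU} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.

\bibitem[IL89]{IL} R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.

\bibitem[IR89]{IR} R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. \emph{STOC}, 1989.

\bibitem[KORT18]{KORT} A. Kiayias, M. Osmanoglu, A. Russell and Q. Tang. Space efficient computational multi-secret sharing and its applications. Cryptology ePrint Archive, 2018/1010.

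\bibitem[Kra93]{Kra} H. Krawczyk. Secret sharing made short. \emph{CRYPTO}, 1993.

\bibitem[LFM+26]{Luck} C. Luck, O. Franzese-McLaughlin, E. Masserova, A. Takahashi, A. Polychroniadou and N. Papernot. Certified in theory, broken in practice: assumption gaps in cryptographic model certification. arXiv:2607.21839, 2026.

\bibitem[MMS21]{MMS} A. Moitra, E. Mossel and C. Sandon. Spoofing generalization: when can't you trust proprietary models? arXiv:2106.08393, 2021.

\bibitem[Nao91]{Naor} M. Naor. Bit commitment using pseudorandomness. \emph{J. Cryptology} 4, 1991.

\bibitem[NR06]{NR} M. Naor and G. N. Rothblum. Learning to impersonate. \emph{ICML}, 2006.

\bibitem[NST23]{NST} K. Nissim, U. Stemmer and E. Tsfadia. Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452, 2023.

\bibitem[Rom90]{Rom} J. Rompel. One-way functions are necessary and sufficient for secure signatures. \emph{STOC}, 1990.

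\bibitem[Sha79]{Sha} A. Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.

\bibitem[Sho90]{Sho} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.

\bibitem[SW14]{SW} A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. \emph{STOC}, 2014.

\bibitem[VNS+03]{Vinod} V. Vinod, A. Narayanan, K. Srinathan, C. Pandu Rangan and K. Kim. On the power of computational secret sharing. \emph{INDOCRYPT}, 2003.

\end{thebibliography}

\end{document}
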